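# Reduction of the multi-channel image model to one channel: the smoothness thresholds $1$ and $1/\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar boundary fragment of Hölder smoothness $\beta$ is observed in $N$ independent channels in Gaussian white noise. Every channel has its own unknown constant intensities. The sum of the squared jumps grows faster than $\sqrt N$ and slower than $N$. We compare this model with a single image of known intensities observed at an explicit noise level $\varepsilon$. The two are asymptotically equivalent in the sense of Le Cam if and only if $\beta>1$, and in this case their distance is found up to a logarithm. For $1/\sqrt3<\beta\le1$, the multi-channel model still lies asymptotically between the single-channel models with noise levels $(1\pm\gamma)\varepsilon$, for every $\gamma\in(0,1)$. For $\beta<1/\sqrt3$, a single channel cannot reproduce it even if the noise is reduced by an arbitrary constant factor.

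*Key words and phrases:* multi-channel model, boundary fragment, incidental parameters, asymptotic equivalence, Le Cam distance.

*AMS subject classification:* Primary 62B15, Secondary 62G20, 62H35.

## 1 Introduction

The basic continuous model of image reconstruction consists of one observation
$$dZ(x)=\mathbf 1_G(x)\,dx+\varepsilon\,dW(x),\qquad x\in K=[0,1]^2,\tag{1.1}$$
where $W$ is a standard Wiener sheet and $G$ is an unknown domain. Parametric versions were studied in [7], and the minimax theory is presented in [13]. If $G$ lies under the graph of a function of smoothness $\beta$, this function can be estimated at a point with the rate $\varepsilon^{2\beta/(\beta+1)}$.

Holdai and Korostelev [8] replaced (1.1) by $N$ independent pictures of the same domain,
$$dY_j(x)=\big(\theta^0_j+\theta_j\mathbf 1_G(x)\big)\,dx+dW_j(x),\qquad j=1,\dots,N.\tag{1.2}$$
The backgrounds $\theta^0_j$ and the jumps $\theta_j$ are unknown. They are incidental parameters in the sense of [15], and none of them can be estimated consistently. For integer $\beta$ and $\sqrt N\ll\|\theta\|^2\ll N$, it is shown in [8] that the pointwise minimax rate is that of (1.1) with $\varepsilon^2\asymp N/\|\theta\|^4$. The same quantity governs the multi-channel change-point problem [12], and a similar one appears in principal component analysis [2].

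This suggests that the unknown intensities act as additional white noise and have no other effect. A rate for one loss function cannot confirm that, nor identify the level of the noise. We determine the level and find out when the statement is true for all decision problems at once. It is true exactly when $\beta>1$. It is true up to a factor $1+o(1)$ in the noise level when $\beta>1/\sqrt3$. When $\beta<1/\sqrt3$ it fails even up to a constant factor.

The thresholds have the following origin. Since the signs of the jumps are unknown, the data depend on the centred image $v$ essentially through $v\otimes v$. Near a preliminary estimate $w$, the part linear in $v-w$ gives (1.1). The quadratic part is invisible if $\|v-w\|^2\ll\varepsilon$, which is attainable for $\beta>1$. A visible quadratic part can still be manufactured from a little extra linear information, provided that it is confined to a subspace of dimension $o(\varepsilon^{-2})$. For boundaries this dimension count leads to the condition $3\beta^2>1$.

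Asymptotic equivalence of nonparametric models goes back to [4] and [16]. A first sharp threshold is in [5], and rates for the Le Cam distance are in [17]. Reductions between the spiked covariance and spiked Wigner models, both quadratic in the signal, are given in [3]. To our knowledge, only rates of convergence were known for (1.2).

We borrow several devices. The passage from local to global equivalence by two halves of the sample is from [16], and the discretization of a preliminary estimator is Le Cam's [14]. The linearization of a quadratic likelihood after a shift of its spectrum is used in [1] for spin systems. The exit law of a Brownian motion with drift is classical [10]. Our first lower bound was suggested by the comparison of linear normal experiments in [6].

## 2 Multi-channel model

Fix $\beta>0$, $L>0$ and $0<t_0<1/2$, and let $k$ be the largest integer less than $\beta$. The class $\Sigma(\beta,L,t_0)$ consists of the functions $\tau:[0,1]\to[t_0,1-t_0]$ with $|\tau^{(k)}(s)-\tau^{(k)}(t)|\le L|s-t|^{\beta-k}$. The unknown domain is $G=\{x\in K:x_2<\tau(x_1)\}$, and $|G|$ is its area. Define the *effective noise level* $\varepsilon$ by
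$$\varepsilon^2=\frac1{\|\theta\|^2}+\frac{N}{|G|(1-|G|)\,\|\theta\|^4}.\tag{2.1}$$
Throughout the paper $N\to\infty$ and
$$\varepsilon\to0,\qquad N\varepsilon^2\to\infty.\tag{2.2}$$
These are the conditions $\sqrt N\ll\|\theta\|^2\ll N$ of [8]. Inequalities are asserted for large $N$. The constants $c,C$ and all asymptotic symbols are uniform over the parameter set.

**Definition 2.1.** *The experiment $\mathcal S_\varepsilon$ is given by (1.1). The experiment $\mathcal M_\varepsilon$ is obtained from (1.2), with $\|\theta\|$ determined by (2.1), by subtracting from each channel its average and mixing the channels by an unobserved Haar-distributed orthogonal matrix. Both are indexed by $\tau\in\Sigma(\beta,L,t_0)$.*

Nothing is lost in this reduction. For any loss depending on $G$, the minimax risk in $\mathcal M_\varepsilon$ equals the minimax risk in (1.2) over all $(G,\theta,\theta^0)$ satisfying (2.1). Indeed, the transformation is available to the statistician. Conversely, let $\theta$ be uniform on its sphere and $\theta^0=-|G|\theta$. Then (1.2) consists of $\mathcal M_\varepsilon$ and of independent pure noise.

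For experiments $\mathcal E=\{P_\tau\}$ and $\mathcal F=\{Q_\tau\}$, the deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels $\mathsf K$, of the largest total variation distance between $\mathsf KP_\tau$ and $Q_\tau$. For a loss with values in $[0,1]$, any risk function attainable in $\mathcal F$ is attainable in $\mathcal E$ up to $\delta(\mathcal E,\mathcal F)$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

**Theorem 2.1.** *Assume (2.2).*

*(a) If $\beta>1$, then*
$$c\,\frac{\varepsilon^{(\beta-1)/(\beta+1)}}{\log(1/\varepsilon)}\le\Delta(\mathcal M_\varepsilon,\mathcal S_\varepsilon)\le C\,\varepsilon^{(\beta-1)/(\beta+1)}.$$

*(b) If $\beta\le1$, then $\liminf\,\inf_{\varepsilon'>0}\Delta(\mathcal M_\varepsilon,\mathcal S_{\varepsilon'})>0$.*

*(c) If $\beta>1/\sqrt3$, then for every fixed $\gamma\in(0,1)$,*
$$\delta(\mathcal S_{(1-\gamma)\varepsilon},\mathcal M_\varepsilon)\to0,\qquad\delta(\mathcal M_\varepsilon,\mathcal S_{(1+\gamma)\varepsilon})\to0.$$

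*(d) If $\beta<1/\sqrt3$, then $\delta(\mathcal S_{\gamma\varepsilon},\mathcal M_\varepsilon)\to1$ for every fixed $\gamma>0$.*

We do not settle whether (c) holds at $\beta=1/\sqrt3$.

Take any loss with values in $[0,1]$, possibly depending on $N$, and write $\mathcal R$ for the minimax risk. For $\beta>1/\sqrt3$, and so in all cases considered in [8], part (c) gives
$$\mathcal R(\mathcal S_{(1-\gamma)\varepsilon})-o(1)\le\mathcal R(\mathcal M_\varepsilon)\le\mathcal R(\mathcal S_{(1+\gamma)\varepsilon})+o(1).$$
For $\beta>1$ one may take $\gamma=0$. Thus (2.1) is the exact price of the unknown intensities, whether the aim is estimation, testing or a confidence band.

The positive statements are proved in Section 3 and the negative ones in Section 4. The proofs of the lemmas are collected in the Appendix.

## 3 Reduction to one channel

**General classes of images.** The first reduction does not depend on the nature of the image. Let $H$ be a separable Hilbert space. Let $\mathcal V\subset H$ be such that, for all $v,w\in\mathcal V$,
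$$C_0^{-1}\le\|v\|\le C_0,\qquad\big|\|v\|^2-\|w\|^2\big|\le C_0\|v-w\|^2,\qquad\|v-w\|\le C_0\operatorname{dist}(v,\mathbb Rw).\tag{3.1}$$
We write $Y=\theta\otimes v+W$ for the channels $Y_j=\theta_jv+W_j$, where the $W_j$ are independent white noises on $H$. For $\phi\in H$, the vector $Y\phi$ has the entries $\langle Y_j,\phi\rangle$.

Define $R=R(v)$ by $\varepsilon^2=R^{-2}+N\|v\|^{-2}R^{-4}$, that is,
$$R^2=\frac{1+\sqrt{1+4N\varepsilon^2/\|v\|^2}}{2\varepsilon^2}\asymp\frac{\sqrt N}{\varepsilon}.\tag{3.2}$$
Thus $\varepsilon^{-2}\ll R^2\ll N$, and the derivative of $R^2$ in $\|v\|$ is $O(\sqrt N/\varepsilon)$. Let $P_v$ be the law of $Y$ when $\theta$ is uniform on the sphere of radius $R(v)$. Let $Q_v$ be the law of $v/\varepsilon+W$.

We call $\sqrt I\,v+W$ an observation with *information* $I$. It is equivalent to several independent observations whose informations add up to $I$. Distances between laws are in total variation. The laws of $f+W$ and $g+W$ are within $\|f-g\|$.

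Let $r\ge\varepsilon$ be such that $\mathcal V$ contains an $r$-net of itself with at most $\exp(r^2/\varepsilon^2)$ points.

**Theorem 3.1.** *Under (2.2) and (3.1), $\Delta(\{P_v\},\{Q_v\})\le Cr^2/\varepsilon$, where $C$ depends only on $C_0$. In particular, the experiments are asymptotically equivalent for every fixed class satisfying (3.1) whose metric entropy at radius $t$ is $o(t^{-2})$.*

A *block* is a set of $n=qN$ channels, where $q$ is bounded away from zero. Its jump vector is again denoted by $\theta$, so that $\|\theta\|\le R$. Its imbalance is $\iota=|\|\theta\|^2-qR^2|/\sqrt N$. Under $P_v$, the ratio $\|\theta\|^2/R^2$ has a beta law with mean $q$ and variance at most $1/N$. Hence
$$\mathbb E\,\iota\le C,\qquad\mathbb P(\|\theta\|^2<qR^2/2)\le C/N.\tag{3.3}$$

**Lemma 3.1.** *There is an estimator $\hat v$ with values in the net and $\mathbb E\|\hat v-v\|^2\le Cr^2$. It can be based either on an observation with information at least $c\varepsilon^{-2}$, or on a block with $\|\theta\|^2\ge qR^2/2$. In the latter case it does not depend on $\theta$.*

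**Lemma 3.2.** *For a block, let $U=b\theta+\xi$ with $|b|\le C_0$ and $\xi\sim\mathcal N(0,I_n)$. Then $\Lambda=\langle\theta,U\rangle/\|U\|$ satisfies*
$$\mathbb E\,|\Lambda-\sqrt q/\varepsilon|\le C\big(1+\iota+|b-\|v\||/\varepsilon\big).$$

**Lemma 3.3.** *Let $\theta_a$ be uniform on the sphere of radius $a$ in $\mathbb R^n$, $n\ge3$, and independent of the noise.*

*(i) If $a'\ge1$, the laws of $\theta_a+\xi$ and $\theta_{a'}+\xi$ are within $C|a^2-a'^2|/\sqrt n$.*

*(ii) The laws of $\theta_a\otimes y+W$ and $W$ are within $Ca^2\|y\|^2/\sqrt n$.*

*(iii) Two Gaussian laws with the same mean and covariances $\Sigma_1,\Sigma_2\succeq I$ are within $\|\Sigma_1-\Sigma_2\|_{HS}$.*

**Proof of Theorem 3.1.** First fix $w\in\mathcal V$ and a block. Put $e=w/\|w\|$ and $\rho=\|v-w\|$, and write $v=be+\eta$ with $\eta\perp e$. Then $\|\eta\|\le\rho$. From $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\rho^2$ and (3.1),
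$$|b-\|w\||+|b-\|v\||\le C\rho^2.$$
Let $U=Ye=b\theta+\xi$, $u=U/\|U\|$ and $\Lambda=\langle u,\theta\rangle$. Let $Y^\perp$ be the restriction of $Y$ to $e^\perp$. Given $\theta$ and $U$,
$$u^TY^\perp=\Lambda\eta+W',\qquad(I-uu^T)Y^\perp=(\theta-\Lambda u)\otimes\eta+W'',\tag{3.4}$$
with independent white noises $W',W''$. By Lemma 3.2, the law of $u^TY^\perp$ is within
$$C\rho\,(1+\iota+\rho^2/\varepsilon)\tag{3.5}$$
of the law of $\sqrt q\,\eta/\varepsilon+W'$.

The *forward map* completes $u^TY^\perp$ by an independent $\mathcal N(\sqrt q\|w\|/\varepsilon,1)$ coordinate along $e$. For every $\theta$, it produces $\sqrt q\,v/\varepsilon+W$ with an error at most $C(\rho^2/\varepsilon+\rho+\rho\iota)$.

The *backward map* starts from $\sqrt q\,v/\varepsilon+W$. It aims at the block with $\theta$ uniform on the sphere of radius $\sqrt qR(v)$. It draws $U$ from the law that $U$ would have at $v=w$. It uses the given observation on $e^\perp$ as $u^TY^\perp$, and pure noise as $(I-uu^T)Y^\perp$. There are three errors.

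- By Lemma 3.3(i) and (3.2), the error in the law of $U$ is at most $C|b^2R(v)^2-\|w\|^2R(w)^2|/\sqrt N\le C\rho^2/\varepsilon$.
- The conditional density of $\theta$ given $U$ depends on $\theta$ only through $\Lambda$. So, given $(U,\Lambda)$, the vector $\theta-\Lambda u$ is uniform on a sphere in $u^\perp$ of radius at most $R$. By Lemma 3.3(ii), replacing the second part of (3.4) by noise costs at most $CR^2\rho^2/\sqrt N\le C\rho^2/\varepsilon$.
- Replacing $\Lambda$ by $\sqrt q/\varepsilon$ costs (3.5) with $\iota=0$.

The total error is at most $C(\rho^2/\varepsilon+\rho)$.

Now split the channels into blocks $Y^{(1)},Y^{(2)}$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. They are independent given $\theta$. Estimate $w$ from $Y^{(1)}$ by Lemma 3.1 and map $Y^{(2)}$ forward to $Z^{(2)}$. Up to the error of this map, $Z^{(2)}$ is independent of $Y^{(1)}$. Estimate a new $w$ from $Z^{(2)}$ and map $Y^{(1)}$ forward to $Z^{(1)}$. The pair $(Z^{(1)},Z^{(2)})$ has total information $\varepsilon^{-2}$. By (3.3), the total error is at most $C(r^2/\varepsilon+r+1/N)\le Cr^2/\varepsilon$.

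Conversely, split an observation from $Q_v$ into $Z^{(1)}$ and $Z^{(2)}$ in the same proportions. Map $Z^{(1)}$ backward to $Y^{(1)}$ with $w$ estimated from $Z^{(2)}$. Then map $Z^{(2)}$ backward with $w$ estimated from $Y^{(1)}$. Up to an error $Cr^2/\varepsilon$, we obtain $N$ channels with $\|\theta\|=R(v)$. A Haar rotation turns their law into $P_v$. □

**Boundary fragments.** Let $H$ be the space of zero-mean functions in $L_2(K)$, and let $v=\mathbf 1_G-|G|$. Then $\|v\|^2=|G|(1-|G|)$ and $\{P_v\}=\mathcal M_\varepsilon$. For a second fragment $G'$ with centred indicator $v'$, averaging $\mathbf 1_G$ over $G'$ and over its complement gives
$$\operatorname{dist}^2(v,\mathbb Rv')=\frac{|G\cap G'|\,|G'\setminus G|}{|G'|}+\frac{|G\setminus G'|\,|K\setminus(G\cup G')|}{1-|G'|}.$$
Therefore
$$t_0|G\triangle G'|\le\operatorname{dist}^2(v,\mathbb Rv')\le\|v-v'\|^2\le|G\triangle G'|,\tag{3.6}$$
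and (3.1) follows. The class $\Sigma(\beta,L,t_0)$ has a $t$-net in the uniform norm with $\exp(Ct^{-1/\beta})$ points [11]. So we may take $r=C\varepsilon^{\beta/(\beta+1)}$.

The experiment $\mathcal S_\varepsilon$ consists of $\{Q_v\}$ and one more independent coordinate, $\int dZ\sim\mathcal N(|G|,\varepsilon^2)$. Simulate it with $|G|$ replaced by the area of the estimate from Lemma 3.1. By (3.6), the error is at most $Cr^2/\varepsilon$. This proves the upper bound in Theorem 2.1(a), and also part (c) for $\beta>1$.

**Adaptation to unknown $\|\theta\|$.** The reduction needs only the order of magnitude of $\varepsilon$.

**Theorem 3.2.** *Let $\beta>1$ and assume (2.2). Suppose that only a number $\varepsilon_0$ with $\varepsilon_0/2\le\varepsilon\le2\varepsilon_0$ is known. The data (1.2) can be transformed, with an error $o(1)$, into a pair $(\hat\varepsilon,Z)$ such that $\hat\varepsilon/\varepsilon\to1$ in probability and, given $\hat\varepsilon$, $Z$ follows (1.1) with noise level $\hat\varepsilon$.*

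**Proof.** Take $r=C\varepsilon_0^{\beta/(\beta+1)}$, so that $r^2=o(\varepsilon)$. If the forward construction is run with a fixed $\varepsilon'\asymp\varepsilon$ in place of $\varepsilon$, it produces $\mathcal S_{\varepsilon'}$ with the additional error $Cr|1/\varepsilon'-1/\varepsilon|$.

The first $w$ and the vector $U$ of the second block do not use $\varepsilon$, and
$$\frac{\|U\|^2-n}{q\|w\|^2}=R^2+O_P(\sqrt N).$$
Substitute this estimate and $\|w\|$ into $1/\varepsilon=\|v\|R^2/\sqrt{\|v\|^2R^2+N}$. We obtain $1/\varepsilon+O_P(1)$. Round the result to a uniformly shifted grid of step $r^{-1/2}$, and call it $1/\hat\varepsilon$. With probability tending to one it equals the rounded value of $1/\varepsilon$, which depends only on the shift. Run the construction with $\hat\varepsilon$. The additional error is $O(r^{1/2})$. □

**Rough boundaries: proof of Theorem 2.1(c).** It remains to treat $1/\sqrt3<\beta\le1$. Put $\ell=\log(1/\varepsilon)$.

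*From $\mathcal M_\varepsilon$ to $\mathcal S_{(1+\gamma)\varepsilon}$.* Spend a small fixed fraction of the channels on an estimate $w$, with domain $G_w$. Form $u^TY^\perp$ from the remaining block. Since $\beta>1/2$, we have $r^3/\varepsilon\to0$, and (3.5) is $o_P(1)$. So we have an observation of $\eta$ with information $q\varepsilon^{-2}$, where $q$ is as close to $1$ as we wish.

Here $\eta$ is the projection of $\mathbf 1_G$ on the orthogonal complement of $\operatorname{span}(1,\mathbf 1_{G_w})$. The two missing coordinates of $\mathbf 1_G$ are linear in $|G_w\setminus G|$ and $|G\setminus G_w|$.

The class of boundaries is compact in the uniform norm. Hence there is $t\to0$ such that, with probability tending to one, $G\triangle G_w$ lies in the tube $\mathcal T$ of vertical half-width $t$ around the estimated boundary. On $G_w$ we have $\eta=|G_w\setminus G|/|G_w|-\mathbf 1_{G_w\setminus G}$, and so
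$$\int_{\mathcal T\cap G_w}\eta=-|G_w\setminus G|\Big(1-\frac{|\mathcal T\cap G_w|}{|G_w|}\Big).$$
The integral over $\mathcal T\setminus G_w$ gives $|G\setminus G_w|$ in the same way. Thus another small fixed fraction of the information estimates both areas with the error $O_P(\varepsilon\sqrt t)=o_P(\varepsilon)$. Complete the remaining observation by the two estimated coordinates, with fresh Gaussian noise added. If both fractions are small enough, the resulting noise level is below $(1+\gamma)\varepsilon$, and we add noise to reach it.

*From $\mathcal S_{(1-\gamma)\varepsilon}$ to $\mathcal M_\varepsilon$.* Split the data into a main observation with information $I=(1+\gamma)\varepsilon^{-2}$ and three auxiliary ones with information $\gamma\varepsilon^{-2}/3$ each.

*Step 1: a subspace.* Divide $K$ into cells of width of order $\varepsilon^{2/(\beta+1)}$ and height $t\asymp\varepsilon^{2\beta/(\beta+1)}\ell^2$. Their area is of order $\varepsilon^2\ell^2$. Classify each cell by comparing the average of the first auxiliary observation with $1/2$. With probability tending to one, all cells not met by the boundary are classified correctly. Counting the cells classified as inside $G$ in each column, we obtain a tube of height $O(t)$ containing the boundary.

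Next divide $K$ into pixels of height of order $\varepsilon/\ell$ and width of order $(\varepsilon/\ell)^{1/\beta}$. Let $\mathcal T$ be the union of the pixels meeting the tube, and $G_-$ the union of the other pixels below it. Let $F\subset H$ be spanned by the centred indicators of $G_-$ and of the pixels in $\mathcal T$. Its dimension $p$ satisfies
$$p\,\varepsilon^2\le C\varepsilon^2\,t\,(\varepsilon/\ell)^{-1-1/\beta}\le\ell^{C}\,\varepsilon^{(3\beta^2-1)/(\beta(\beta+1))}\to0.$$
Write $v=x+y$ with $x\in F$ and $y\perp F$. The pixels met by the boundary have total area $O(\varepsilon/\ell)$, so $\|y\|^2=o(\varepsilon)$.

Since $|\mathcal T|\to0$, integrating the second auxiliary observation over $\mathcal T$ estimates $|G|$ with an error $o_P(\varepsilon)$. This gives a number $a$ within $o_P(\varepsilon)$ of both $\|v\|$ and $\|x\|$. We now condition on $F$ and $a$.

*Step 2: Gaussian jumps.* Define $s^2$ and $\omega$ by
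$$\frac{Ns^4a^2}{1+s^2a^2}=\varepsilon^{-2},\qquad\omega=\frac{s^2}{1+s^2a^2}.$$
Then $s^2\asymp\omega\asymp1/(\varepsilon\sqrt N)\to0$, and $Ns^2=R(v)^2+o(\sqrt N)$ by (3.2). By Lemma 3.3(i), $P_v$ is within $o(1)$ of the law of $Y$ under $\theta\sim\mathcal N(0,s^2I_N)$.

Rescaling $x$ to norm $a$ moves $v$ by $o(\varepsilon)$. This changes the single-channel observations by $o(1)$. By Lemma 3.3(iii), it changes the law of $Y$ by $o(\sqrt Ns^2\varepsilon)=o(1)$. So we may assume that the jumps are Gaussian and that $\|x\|=a$ is known.

*Step 3: the data on $F$.* They form an $N\times p$ matrix $X$ with independent $\mathcal N(0,I_p+s^2xx^T)$ rows. Its density with respect to the standard Gaussian law $\nu$ is $(1+s^2a^2)^{-N/2}\exp(\omega\|Xx\|^2/2)$.

Let $\lambda$ be the least eigenvalue of $X^TX$ and put $M=\omega(X^TX-\lambda I_p)\succeq0$. Adjoin a vector $h$ whose conditional law is $\mathcal N(Mx,M)$. This law has the density $\exp(\langle h,x\rangle-x^TMx/2)$ with respect to $\mathcal N(0,M)$. The quadratic terms in $x$ cancel up to a multiple of $\|x\|^2=a^2$, and the law of $(X,h)$ is
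$$e^{\langle h,x\rangle}\cdot(1+s^2a^2)^{-N/2}e^{\omega\lambda a^2/2}\,\nu(dX)\,\mathcal N(0,M)(dh).$$
The measure after the first factor is known and invariant under rotations of $F$. Therefore the law of $\|h\|$ and the conditional law of $X$ given $h$ are free of $x$. Given $\|h\|$, the vector $h$ has a density proportional to $e^{\langle h,x\rangle}$ on its sphere.

The latter is the law of the point where a Brownian motion in $F$ with drift $x$ first hits this sphere. This follows from Girsanov's formula, because without drift the hitting point is uniform and independent of the hitting time. The main observation on $F$, completed by a Brownian bridge, supplies such a motion up to time $I$. So we draw $\|h\|$, take the hitting point as $h$, and draw $X$ given $h$.

This is exact unless the sphere is not reached by time $I$. By (F2) of the Appendix,
$$\|M\|\le\omega Ns^2a^2+O_P(\omega\sqrt{Np})=\varepsilon^{-2}(1+o_P(1)).$$
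Hence $\|h\|\le a\|M\|+O_P(\sqrt{p\|M\|})\le a\varepsilon^{-2}(1+o_P(1))$. At time $I$ the motion has norm at least $a(1+\gamma)\varepsilon^{-2}-O_P(1/\varepsilon)$. So the probability of failure tends to zero.

*Step 4: the data on $F^\perp$.* They equal $\theta\otimes y+W$, and given $X$ we have $\theta\sim\mathcal N(\omega Xx,\omega I_N)$. By Lemma 3.3(iii), their conditional law is within $\omega\sqrt N\|y\|^2=o(1)$ of that of
$$(\omega Xx)\otimes y+W.\tag{3.7}$$

The third auxiliary observation gives $x+\zeta$, where $\zeta\sim\mathcal N(0,3\gamma^{-1}\varepsilon^2I_p)$ is independent of $X$. Put $m=\omega X(x+\zeta)$. We have $\|\zeta\|=o_P(1)$, and $\omega a\|X\|=\varepsilon^{-1}(1+o_P(1))$ by (F2). So $\|m\|^2\le I$ with probability tending to one.

We can then produce $m\otimes y+W$ from the main observation on $F^\perp$. Reduce its information to $\|m\|^2$, place it in the direction $m/\|m\|$ of $\mathbb R^N$, and fill the other directions with noise.

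The vector $\zeta$ is not part of the output. Given $X$ alone, $m\otimes y+W$ is Gaussian with the same mean as (3.7). The covariances differ in Hilbert–Schmidt norm by at most
$$C\varepsilon^2\omega^2\|X\|^2\sqrt p\,\|y\|^2=O_P(\sqrt p\,\|y\|^2)=o_P(1).$$
Lemma 3.3(iii) completes the proof. □

## 4 Lower bounds

**Confidence ellipsoids.** Over the line $x_2=1/2$ place $2D$ disjoint congruent smooth bumps $A_i^\pm$, $i=1,\dots,D$, of area $2\varepsilon^2$ each. Their width is of order $\varepsilon^{2/(\beta+1)}$, and their height is a small multiple of the width to the power $\beta$. This is possible for all $D\le c\varepsilon^{-2/(\beta+1)}$.

For $\sigma\in\{\pm1\}^D$, add the bumps $A_i^{\sigma_i}$ to the lower half of $K$. We obtain a *cube* of admissible fragments of equal area, with
$$v_\sigma=v_0+\varepsilon\sum_i\sigma_i\phi_i,\qquad\phi_i=(\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-})/(2\varepsilon).$$
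The $\phi_i$ are orthonormal and orthogonal to $v_0$.

**Theorem 4.1.** *Assume (2.2), $D\ge\log^2(1/\varepsilon)$ and $\kappa=D\varepsilon\le1$. Then on the cube $\delta(\mathcal S_\varepsilon,\mathcal M_\varepsilon)\ge c\kappa/\log(e/\kappa)$.*

**Proof.** An action is a pair $(m,B)$, where $m\in\mathbb R^D$ and $B$ is a symmetric matrix with zero diagonal and $\|B\|\le1/2$. It specifies the centre and the shape of an ellipsoid. With $g\sim\mathcal N(0,1)$, put $\mathsf v=\mathbb E(1-\tanh(1+g))^2$ and
$$S=D^{-1/2}\big[(\sigma-m)^T(I-B)(\sigma-m)-D\mathsf v\big].$$
The loss is $[S]_T$, the projection of $S$ onto $[-T,T]$, where $T\ge1$. The prior on $\sigma$ is uniform. We say that a variable has *exponential tails* if its absolute value exceeds $x$ with probability at most $Ce^{-cx}$.

*One channel.* The variables $z_i=\sigma_i+g_i$ are sufficient. Put $m_i^*=\tanh z_i$, $\zeta=\sigma-m^*$ and $f=m^*-m$. Given the data and the action, the $\zeta_i$ are independent, centred and bounded. Write $S=\Xi_1+\Xi_2+t$, where
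$$\Xi_1=\frac{\zeta^T(I-B)\zeta-D\mathsf v}{\sqrt D},\qquad\Xi_2=\frac{2f^T(I-B)\zeta}{\sqrt D},\qquad t=\frac{f^T(I-B)f}{\sqrt D}\ge0.$$

Since $B$ has zero diagonal, the conditional mean of $\zeta^T(I-B)\zeta$ is $\sum_i(1-m_i^{*2})$. This is a sum of independent bounded terms of mean $\mathsf v$. By (F1) and Hoeffding's inequality, $\Xi_1$ is centred and has exponential tails.

Conditionally, $\Xi_2$ is centred and sub-Gaussian with variance parameter at most $Ct$. Put $\Xi_3=\min(\Xi_2+t,T/2)$. If $t\le T/4$, then $\Xi_3\ge\Xi_2-(\Xi_2-T/4)_+$. If $t>T/4$, then $\Xi_3\ge-(-\Xi_2-t)_+$. In both cases the conditional mean of $\Xi_3$ is at least $-Ce^{-cT}$. Since
$$[S]_T\ge\Xi_1+\Xi_3-(\Xi_1-T/2)_+,$$
every rule has Bayes risk at least $-Ce^{-cT}$.

*Many channels.* Fix $\sigma$ and $\theta$. Put $U=Yv_0/\|v_0\|$, $u=U/\|U\|$ and $\Lambda=\langle u,\theta\rangle$. Since $\|v_\sigma\|^2-\|v_0\|^2=D\varepsilon^2\le\varepsilon$, Lemma 3.2 gives $\mathbb E|\varepsilon\Lambda-1|\le C\varepsilon$.

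Decompose $Y\phi_i=z_iu+X_i$ with $X_i\perp u$. Given $U$, we have $z_i=\varepsilon\Lambda\sigma_i+g_i$. The $X_i$ are standard Gaussian in $u^\perp$ with means $\varepsilon\sigma_i(\theta-\Lambda u)$, and they are independent of each other and of $z$.

Let $M$ be the Gram matrix of the $X_i$ with its diagonal removed. By (F2) and $\varepsilon^2R^2D\le C\sqrt N$, we have $\|M\|\le C_1\sqrt{ND}/2$ outside an event of probability $Ce^{-cD}$. Choose
$$m_i=\tanh z_i,\qquad B=M/(C_1\sqrt{ND}),$$
with $B=0$ on the exceptional event. Outside it, with $\zeta=\sigma-m$,
$$S=S_1-S_2,\qquad S_1=D^{-1/2}\sum_i(\zeta_i^2-\mathsf v),\qquad S_2=\frac{\zeta^TM\zeta}{C_1D\sqrt N}.$$

Replacing $\varepsilon\Lambda$ by $1$ turns $S_1$ into a centred variable $S_1^0$ with exponential tails, and $\mathbb E|S_1-S_1^0|\le C\sqrt D\,\varepsilon=o(\kappa)$.

Given $(U,z)$, the variable $S_2$ is a Gaussian polynomial of degree two with mean
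$$\mu=\frac{\varepsilon^2(R^2-\Lambda^2)}{C_1D\sqrt N}\sum_{i\ne k}(\sigma_i\zeta_i)(\sigma_k\zeta_k).$$
Its variance is at most $C(ND^2+\varepsilon^2R^2D^3)/(ND^2)\le C$. We have $\Lambda^2=o_P(R^2)$ and $\sigma_i\zeta_i=1-\tanh(\varepsilon\Lambda+\sigma_ig_i)>0$. So $\mu\ge0$, and by the law of large numbers $\mu\ge c_1\kappa$ with probability tending to one.

By (F3), $\Xi=S_1^0-(S_2-\mu)$ is centred with exponential tails. With $\mu'=\min(\mu,c_1\kappa)$,
$$[\Xi-\mu]_T\le\Xi-\mu'+(\mu'-\Xi-T)_+.$$
Hence the risk of our rule is at most $-c_1\kappa/2+Ce^{-cT}+o(\kappa)+CTe^{-cD}$.

Take $T=C_2\log(e/\kappa)$ with $C_2$ large. The two risks then differ by at least $c_1\kappa/4$, while the range of the loss has length $2T$. □

The choice $D\asymp\varepsilon^{-2/(\beta+1)}$ gives the lower bound in Theorem 2.1(a).

**Proof of Theorem 2.1(b).** For $\beta\le1$ there is a cube with $D=\lfloor\kappa_0/\varepsilon\rfloor$, where $\kappa_0\le1$ is fixed. Suppose that $\Delta(\mathcal M_\varepsilon,\mathcal S_{\varepsilon'})\to0$ along a subsequence. Put $a=\varepsilon/\varepsilon'$. We may assume that $\sqrt D(a-1)\to x\in[-\infty,\infty]$.

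Fix $t\in(0,1)$ and a face of the cube with $D'=\lfloor tD\rfloor$ free coordinates. Theorem 3.1, with $r$ equal to the diameter $2\varepsilon\sqrt{D'}$, gives $\Delta(\mathcal M_\varepsilon,\mathcal S_\varepsilon)\le Ct$ on this face. Hence $\Delta(\mathcal S_\varepsilon,\mathcal S_{\varepsilon'})\le Ct+o(1)$ there.

Under the uniform prior, consider guessing $\sigma$ with at most $D'\Phi(-1)$ errors, where $\Phi$ is the normal distribution function. The coordinatewise Bayes rule is optimal. In $\mathcal S_{\varepsilon'}$ its number of errors is binomial with parameters $D'$ and $\Phi(-a)$. Its probability of success therefore tends to $\Phi(c_3\sqrt t\,x)$, with an absolute constant $c_3>0$. In $\mathcal S_\varepsilon$ the limit is $1/2$.

Thus $|\Phi(c_3\sqrt t\,x)-1/2|\le Ct$ for all $t$, which forces $x=0$. But then, on the whole cube, $\Delta(\mathcal S_\varepsilon,\mathcal S_{\varepsilon'})\le\sqrt D|a-1|\to0$. This contradicts Theorem 4.1. □

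**Remark 4.1.** Parts (a) and (b) use the geometry only through (3.6), the entropy and the number of bumps. For fragments in $[0,1]^d$, the same arguments apply with $r^2/\varepsilon$ and the largest $D\varepsilon$ both of order $\varepsilon^{(\beta-d+1)/(\beta+d-1)}$. So under (2.2), equivalence holds there if and only if $\beta>d-1$.

**Texture at an unknown height: proof of Theorem 2.1(d).** We put a fine texture on a coarse boundary whose height a single channel cannot resolve. Let $\ell=\log(1/\varepsilon)$ and
$$D=\lceil\varepsilon^{-2/(\beta+1)}\rceil,\quad n=\lceil(\varepsilon\ell^2)^{-1/\beta}/D\rceil,\quad k=nD,\quad J=\lfloor n^\beta\rfloor,\quad h=c_1k^{-\beta}.$$
Then $n$ grows as a power of $1/\varepsilon$, $h\asymp\varepsilon\ell^2$ and $J\le\min(k,\sqrt N)$. The number $p=kJ$ satisfies
$$p\,\varepsilon^2\ge\ell^{-C}\varepsilon^{(3\beta^2-1)/(\beta(\beta+1))}\to\infty.\tag{4.1}$$

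Divide $[0,1]$ into $D$ equal segments. Over segment $b$, raise the line $x_2=1/2$ by a trapezoid of height $l_bh$, where $l_b\in\{1,\dots,J\}$, with a plateau over the middle third. Divide the plateau into $n$ pairs of equal intervals. In pair $i$, erect a triangle of height $h$ over the left or the right interval, according to a sign $\sigma_{bi}$. For small $c_1$ all these boundaries belong to $\Sigma(\beta,L,t_0)$. The levels and the signs are independent and uniform.

For an index $e=(b,l,i)$, let $A_e^\pm$ be the two possible triangles of pair $i$ at level $l$. Let $\phi_e$ be the normalized difference of their indicators. These $p$ functions are orthonormal. If $l\ne l_b$, both triangles lie in $G$ or both lie outside it. Hence
$$\langle\mathbf 1_G,\phi_e\rangle=\alpha\chi_e,\qquad\chi_e=\sigma_{bi}\mathbf 1(l=l_b),\qquad\alpha^2=h/(24k).$$
In particular, $k\alpha^2R^2\asymp\ell^2\sqrt N$.

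An action is a symmetric $p\times p$ matrix $B$ such that $B_{ee'}=0$ whenever $e$ and $e'$ belong to the same segment, and
$$|B_{ee'}|\le\ell,\qquad\|B\|\le B_*=C_1(\sqrt p+p/\sqrt N).$$
Note that $B_*\le Ck$. The action succeeds if $\chi^TB\chi\ge c_2k\ell^2$.

*Many channels.* Put $X_e=Y\phi_e=\alpha\chi_e\theta+\xi_e$. For indices from different segments, take $B_{ee'}=\langle X_e,X_{e'}\rangle/\sqrt N$. By Bernstein's inequality and a union bound, the largest entry is $O_P(\sqrt\ell)$.

By (F2), the Gram matrix of the $\xi_e$ is within $C(\sqrt{Np}+p)$ of $NI$ with probability tending to one. The signal adds at most
$$k\alpha^2R^2+O_P(\alpha\sqrt k\,R\sqrt p)=o_P(\sqrt{Np}).$$
Removing the diagonal blocks at most doubles the norm of the difference. So for large $C_1$, the matrix $B$ is an admissible action with probability tending to one.

The sums $V_b=\sum_{l,i}\chi_{bli}X_{bli}$ are independent $\mathcal N(n\alpha\theta,nI_N)$ vectors, and $\sqrt N\chi^TB\chi=\sum_{b\ne b'}\langle V_b,V_{b'}\rangle$. This variable has mean $D(D-1)n^2\alpha^2R^2\asymp k\ell^2\sqrt N$. Its variance is at most $2k^2N+4k^3\alpha^2R^2\le Ck^2N$. For small $c_2$, the probability of success tends to one.

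*One channel with noise level $\gamma\varepsilon$.* The segments are independent under the posterior. Let $\pi_{bl}$ be the posterior probability that $l_b=l$.

Within a segment, every possible image differs from the flat one on an area at most $(J+1)h/D\le C\varepsilon^2$. So its likelihood ratio with respect to the flat image has bounded moments of orders $4$ and $-2$ under the flat law $\mathbb P_0$. By Jensen's inequality the same is true of any average of these ratios. Let $\mathcal L_l$ be the average over the signs at level $l$, and $\bar{\mathcal L}$ the average of the $\mathcal L_l$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,\pi_{bl}^2=J^{-2}\,\mathbb E_0[\mathcal L_l^2/\bar{\mathcal L}]\le CJ^{-2}.\tag{4.2}$$

Put $a=\alpha/(\gamma\varepsilon)$, $z_e=(\gamma\varepsilon)^{-1}\int\phi_e\,dZ$ and $t_e=\tanh(az_e)$. Then $na^2\le C$ and $ka^2\asymp\ell^2/\varepsilon$. Given the data and $l_b=l$, the signs $\sigma_{bi}$ are independent with means $t_{bli}$. With probability tending to one, $\sum_iz_{bli}^2\le Cn$ for all $b,l$. We work on this event, where $\sum_it_{bli}^2\le Cna^2\le C$.

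The posterior mean $m$ of $\chi$ has the entries $\pi_{bl}t_{bli}$. By (4.2), $\|m\|^2=O_P(ka^2/J)$. Therefore, by (4.1) and (2.2),
$$B_*\|m\|^2=O_P\Big(k\ell^2\Big[\frac1{\varepsilon\sqrt p}+\frac1{\varepsilon\sqrt N}\Big]\Big)=o_P(k\ell^2).\tag{4.3}$$

The posterior covariance of $\zeta=\chi-m$ is block diagonal over the segments. Within segment $b$ it is dominated by the second moment matrix of $\chi$. That matrix is block diagonal over the levels, with blocks at most $\pi_{bl}(I+t_{bl}t_{bl}^T)\preceq C\pi_{bl}I$, where $t_{bl}=(t_{bli})_i$. Write $\pi_e=\pi_{bl}$, so that $\sum_e\pi_e=k$.

For any action chosen from the data,
$$\chi^TB\chi=m^TBm+2m^TB\zeta+\zeta^TB\zeta.$$
The first term is $o_P(k\ell^2)$ by (4.3). The second is conditionally centred, with variance at most $CB_*^2\|m\|^2=o_P(k^2\ell^2)$. The third is conditionally centred because $B$ vanishes within the segments. Its variance is at most
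$$C\sum_{e,e'}\pi_e\pi_{e'}B_{ee'}^2\le Ck^2\ell^2.$$
Thus $\chi^TB\chi=o_P(k\ell^2)$ uniformly over all rules, and the probability of success tends to zero. The two Bayes risks differ by $1-o(1)$. □

## 5 Appendix

We have used three standard facts.

**(F1)** If the $\zeta_i$ are independent, centred and bounded by $2$, then
$$\mathbb P(|\zeta^TA\zeta-\mathbb E\zeta^TA\zeta|>x)\le2\exp\big(-c\min(x^2/\|A\|_{HS}^2,\,x/\|A\|)\big).$$
This is the Hanson–Wright inequality [18, Theorem 6.2.1].

**(F2)** An $n\times p$ standard Gaussian matrix $\Xi$ satisfies $\|\Xi^T\Xi-nI\|\le C(\sqrt{np}+p)$ with probability at least $1-2e^{-p}$ [18, Theorem 4.6.1].

**(F3)** A Gaussian polynomial of degree two and variance at most one deviates from its mean by more than $x$ with probability at most $Ce^{-cx}$ [9, Theorem 6.7].

**Proof.** *(Lemma 3.1)* For a single observation use least squares over the net. For a block, maximize $\|Yw\|^2/\|w\|^2$ over the net. Let $w_0$ be a point of the net within $r$ of $v$. Let $w$ be a point of the net with $t=\|w-v\|\ge C'r$, where $C'$ is large. We claim that $w$ scores at least as well as $w_0$ with probability at most $C\exp(-ct^2/\varepsilon^2)$. For least squares this is a normal tail bound.

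For a block, the score of $w_0$ minus that of $w$ is $\sum_j\langle Y_j,AY_j\rangle$, where $A$ is the difference of the projections on $w_0$ and $w$. The nonzero eigenvalues of $A$ are $\pm s$ with $s\le Ct$. By (3.1), the mean of this difference is
$$\|\theta\|^2\big[\operatorname{dist}^2(v,\mathbb Rw)-\operatorname{dist}^2(v,\mathbb Rw_0)\big]\ge c\|\theta\|^2t^2.$$
The random part is the sum of a normal variable with variance at most $C\|\theta\|^2t^2$ and of $s$ times a difference of two independent $\chi_n^2$ variables. Bernstein's inequality bounds the probability in question by
$$C\exp\big(-c\min\{\|\theta\|^2t^2,\ \|\theta\|^4t^2/N,\ \|\theta\|^2t\}\big).$$
The claim follows from $t\le2C_0$ and (3.2).

A union bound gives $\mathbb P(\|\hat v-v\|\ge t)\le C\exp\big((r^2-ct^2)/\varepsilon^2\big)$ for $t\ge C'r$. Integrate this bound and use $r\ge\varepsilon$. □

**Proof.** *(Lemma 3.2)* Put $x=\|\theta\|^2$ and $\nu^2=\mathbb E\|U\|^2=b^2x+n$. The variance of $\|U\|^2$ is at most $4\nu^2$, so $\mathbb E|\|U\|-\nu|\le2$. We have $|\Lambda|\le\|\theta\|$ and
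$$\Lambda\nu=bx+\langle\theta,\xi\rangle+\Lambda(\nu-\|U\|).$$
Hence, with $f(b,x)=bx/\sqrt{b^2x+n}$,
$$\mathbb E|\Lambda-f(b,x)|\le3\|\theta\|/\sqrt n\le C.$$
It remains to note that $f(\|v\|,qR^2)=\sqrt q/\varepsilon$, that $|\partial_bf|\le x/\sqrt n\le C/\varepsilon$, and that $|\partial_xf|\le|b|/\sqrt n$. □

**Proof.** *(Lemma 3.3)* (i) Both laws are rotation invariant, so it suffices to compare the squared norms. These are $\chi^2_{n-1}+(a+g)^2$ and $\chi^2_{n-1}+(a'+g)^2$. The density of $\chi_{n-1}^2$ is unimodal and bounded by $C/\sqrt n$. A shift by $z$ therefore moves its law by at most $C|z|/\sqrt n$. Condition on $g$ and use
$$\mathbb E|(a+g)^2-(a'+g)^2|\le|a^2-a'^2|+2|a-a'|\le3|a^2-a'^2|.$$

(ii) Let $\theta_a'$ be an independent copy of $\theta_a$. One plus the chi-square divergence equals $\mathbb E\exp(\|y\|^2\langle\theta_a,\theta_a'\rangle)$. The even moments of a coordinate of a uniform unit vector do not exceed those of $\mathcal N(0,1/n)$. So this expectation is at most $\exp(a^4\|y\|^4/2n)$, which gives the bound.

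(iii) The sum of the two Kullback–Leibler divergences equals
$$\tfrac12\operatorname{tr}\big[(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1}\big]\le\tfrac12\|\Sigma_1-\Sigma_2\|_{HS}^2.$$
Apply Pinsker's inequality. □
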